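# A SHORT PROOF OF THE OPTIMAL RATE THEOREM FOR SEQUENTIAL CLASSIFICATION ON LATTICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tatsuoka and Ferguson (2003) studied Bayesian classification on a finite lattice, where each response follows one of two distributions determined by the order. They showed that a class of greedy rules drives the posterior probability of the true state to one at the optimal exponential rate. We give a short, self-contained proof. It covers every rule that maximizes a single-peaked function of the posterior mass of an up-set, provided the function vanishes linearly at 0 and 1. The Kullback-Leibler numbers may be infinite. The only probabilistic tools are the strong law, Markov's inequality and the Borel-Cantelli lemma.

KEY WORDS: lattice, halving algorithm, sequential selection of experiments, rate of convergence, Kullback-Leibler information.

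## 1. Introduction: Background and Motivation.

An examiner who wants to learn which skills a student has mastered can choose each question in the light of the earlier answers. A laboratory that screens pooled specimens, as in Dorfman (1943), can choose each pool in the same way. In both cases the unknown state lies in a lattice, and an experiment is a noisy test of whether that state lies above a chosen element. A natural rule is to run the test whose posterior probability of a true "yes" is nearest to one half.

Tatsuoka and Ferguson (2003), hereafter TF, determined the best possible rate of posterior convergence in this problem. Their culminating result, Theorem 4.2, says that the halving rule and a whole class of similar rules attain that rate. Its proof uses a proposition on interleaved sequences, stated without proof, and a second proposition identifying the experiments that are used in the limit. It then brackets the sampling proportions between those of two auxiliary procedures and closes with a further probability estimate.

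The proof below needs none of these parts, because it does not try to find the sampling proportions. It shows that a greedy rule eventually stays within a few disjoint blocks of experiments. Whenever the rule samples from a block, the posterior error is already exponentially small in the number of earlier uses of that block. Some block must receive at least its optimal share of the first $n$ stages, and looking at the last use of that block gives the rate.

The subject goes back to Chernoff (1959); see Naghshvar and Javidi (2013) for later developments. The disjointness of the blocks, and the preference of the rules for the true state over experiments below it, were observed in TF. The posterior odds were used in noisy search by Burnashev and Zigangirov (1974), and their supermartingale property appears in Nowak (2011). The principle that a good rule neglects an alternative that has been sampled too often is used by Russo (2020) for best-arm identification, and Cohen and Zhao (2015) analyze a related deterministic search rule. Looking back to the last use of an experiment is a familiar device from bandit problems. The lattice model is pursued further in Ferguson and Tatsuoka (2004), Tatsuoka (2014) and Tatsuoka, Chen and Lu (2023). We have not compared our argument with the proofs in those three papers.

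Sections 2 and 3 recover the general rate theorem of TF and its explicit form for lattices. These rest on the same strong law argument as in TF, and are included so that nothing need be quoted. Section 4 states the main theorem, whose proof is our contribution. The proofs are given in the Appendix.

## 2. Optimal Rates in a Finite Model.

Let $S$ be a finite set of at least two states and $\mathcal E$ a finite set of experiments. In state $j$, experiment $e$ yields a response with density $f(x|e,j)$. A rule chooses the experiment $e_{n+1}$ from the history of the first $n$ stages, possibly with randomization. The prior $\pi_0$ is positive on $S$, and $\pi_n$ is the posterior after $n$ stages.

Fix the true state $s$, under which all probabilities are computed. The *rate* of a rule is
$$\liminf_{n\to\infty}-\frac1n\log(1-\pi_n(s)).$$
Write $n_e$ for the number of uses of $e$ in the first $n$ stages. Let $K(f,g)=\int f\log(f/g)\,d\mu$ be the Kullback-Leibler information, and put $K_{e,j}=K(f(\cdot|e,s),f(\cdot|e,j))$.

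**Theorem 2.1** (TF, Theorem 2.2). *If all $K_{e,j}$ are finite, then for every rule, almost surely,*
$$-\frac1n\log(1-\pi_n(s))=\min_{j\ne s}\sum_e\frac{n_e}{n}K_{e,j}+o(1).$$
*Hence the optimal rate is the maximum of $\min_{j\ne s}\sum_e p_eK_{e,j}$ over probability vectors $p$. It is attained whenever the proportions $n_e/n$ converge to a maximizer.*

## 3. A Lattice of Experiments and States.

Now let $S$ be partially ordered. The experiments are the elements of $S$, omitting the least element $\hat0$ if there is one. In state $j$, experiment $e$ has response density $f$ if $e\le j$, and $g$ otherwise. We assume only that $f$ and $g$ define different distributions, so that
$$A=K(f,g),\qquad B=K(g,f)$$
lie in $(0,\infty]$. Experiment $e$ *separates* $j$ from $s$ if exactly one of $e\le j$ and $e\le s$ holds. Let $D(j)$ be the set of experiments that do so.

For the rest of this section $S$ is a lattice. Let $C_s$ be the set of *covers* of $s$, that is, the minimal elements of $\{j:j>s\}$. Put $R=C_s\cup\{\hat0\}$ if $s\ne\hat0$, and $R=C_s$ if $s=\hat0$. The sets $D(r)$, $r\in R$, will be called *blocks*:
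$$D(\hat0)=\{e\in\mathcal E:e\le s\},\qquad D(c)=\{e\in\mathcal E:e\le c,\ e\not\le s\}\quad(c\in C_s).$$
The blocks are disjoint, since two different covers have meet $s$. Let $N_r(n)=\sum_{e\in D(r)}n_e$. Set $\kappa_{\hat0}=A$ and $\kappa_c=B$ for $c\in C_s$, and define $v\in(0,\infty]$ by
$$\frac1v=\sum_{r\in R}\frac1{\kappa_r},\tag{1}$$
with $1/\infty=0$. For finite $A$ and $B$, this gives $v=B/|C_s|$ if $s=\hat0$, and $v=AB/(|C_s|A+B)$ otherwise.

**Theorem 3.1** (cf. TF, Theorem 3.1). *Let $S$ be a finite lattice. For every rule, the following hold almost surely.*

(i) $\limsup_n-\frac1n\log(1-\pi_n(s))\le v$.

(ii) *If $A$ and $B$ are finite, the rate equals $v$ if and only if $N_c(n)/n\to v/B$ for each $c\in C_s$ and, when $s\ne\hat0$, also $n_s/n\to v/A$.*

## 4. Greedy Selection Procedures.

Let $m_n(e)=\sum_{j\ge e}\pi_n(j)$. Given a function $U$ on $[0,1]$, a *$U$-rule* takes $e_{n+1}$ to maximize $U(m_n(e))$. Ties may be broken in any way that does not anticipate future responses. We use two conditions.

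**(U1)** There are constants $0<k\le k'<\infty$ such that $k\min(x,1-x)\le U(x)\le k'\min(x,1-x)$ on $[0,1]$.

**(U2)** $U$ is strictly decreasing on $[1-\delta,1]$ for some $\delta>0$.

The class $\mathcal U$ of TF is given by continuous functions that vanish at 0 and 1, lie between positive linear bounds near each endpoint, and have a unique maximum. As their proof of Theorem 4.1 makes explicit, the last condition means that $U$ increases strictly to its maximum and decreases strictly afterwards. Every such function satisfies (U1) and (U2).

The halving rule has $U(x)=\min(x,1-x)$. The Shannon entropy rule also qualifies when $A$ and $B$ are finite. Its $U$ is the mutual information between the response and the indicator that the state lies above $e$, which is strictly concave with end slopes $A$ and $-B$.

**Theorem 4.1** (cf. TF, Theorem 4.1). *If $S$ is a finite poset and $U$ satisfies (U1), then $\pi_n(s)\to1$ almost surely under every $U$-rule.*

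**Theorem 4.2** (TF, Theorem 4.2). *Let $S$ be a finite lattice, and let $U$ satisfy (U1) and (U2). For every true state $s$ and every $U$-rule,*
$$\lim_{n\to\infty}-\frac1n\log(1-\pi_n(s))=v\quad\text{almost surely}.$$
*In particular, every procedure in $\mathcal U$ attains the optimal rate.*

When $A$ and $B$ are finite, the limiting sampling proportions follow from Theorem 3.1(ii).

The next example plays no part in the proofs. It shows that "unique maximum" must be read as above: the theorem is false if $U$ is only required to have a unique global maximum.

**Example 4.1.** Let $S=\{\hat0,i,j,\hat1\}$ with $i,j$ incomparable, and take the uniform prior. Let $f$ and $g$ be Bernoulli with parameters $4/5$ and $1/5$. Put $x_h=4^h/(1+4^h)$ for integer $h$, so that $1/2<x_1^2<x_1<x_2^2<x_2<\cdots$. Define $U(x)=x$ on $[0,1/2]$, $U(1)=0$, and
$$U(x_h^2)=(1-x_h)/2,\qquad U(x_h)=1-x_h\qquad(h\ge1),$$
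with linear interpolation in between. This $U$ is continuous, satisfies (U1), and has its only global maximum at $1/2$. It is strictly increasing on $[x_h^2,x_h]$ for every integer $h$.

While only $i$ and $j$ have been used, the posterior is a product measure. So $m_n(i)$ and $m_n(j)$ are, in some order, $x_h$ and $x_l$ with $h\le l$, and $m_n(\hat1)=x_hx_l\in[x_h^2,x_h)$. Experiment $\hat1$ is therefore never chosen. For $s=\hat1$, Theorem 2.1 bounds the rate by $A/2$, whereas $v=A$.

## Appendix. Proofs.

Define the posterior odds
$$w_n(j)=\frac{\pi_n(j)}{\pi_n(s)},\qquad W_n=\sum_{j\ne s}w_n(j),\qquad\text{so that}\qquad 1-\pi_n(s)=\frac{W_n}{1+W_n}.$$
These are well defined, since $\pi_n(s)>0$ almost surely. We may generate the responses from independent i.i.d. sequences, one for each experiment, reading the next entry at each use. The strong law then applies to each sequence, whatever the rule.

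**Proof of Theorem 2.1.** If $K_{e,j}<\infty$ for all $e$, the strong law gives
$$-\log w_n(j)=\sum_e n_eK_{e,j}+o(n).\tag{2}$$
The logarithms of $W_n$ and of its largest term differ by at most $\log|S|$. Also $\log(1+W_n)=o(n)$, because $K_{e,j}\ge0$. This proves the formula, and the other assertions follow from it. ∎

We precede the remaining proofs with some facts that hold for every rule in the poset model. Write $y_n\lesssim z_n$ if $y_n\le Cz_n$, where the finite constant $C$ may depend on the sample path but not on the stage.

Let $L_n(e)$ be the product, over the responses to $e$ in the first $n$ stages, of $g/f$ if $e\le s$, and of $f/g$ otherwise. By Bayes' rule,
$$w_n(j)=w_0(j)\prod_{e\in D(j)}L_n(e).\tag{3}$$
Fix numbers $0<a<A$ and $0<b<B$. By the strong law, almost surely,
$$L_n(e)\lesssim\exp(-an_e)\ \ \text{if }e\le s,\qquad L_n(e)\lesssim\exp(-bn_e)\ \ \text{otherwise}.\tag{4}$$
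This remains valid for infinite $A$ or $B$: each factor of $L_n(e)$ has mean at most one, so its logarithm has an integrable positive part.

In particular, all $L_n(e)$ are bounded, and so is $W_n$. Thus $\pi_n(s)$ is bounded away from zero, and $1-\pi_n(s)\le W_n\lesssim1-\pi_n(s)$. Since $\mathcal E$ is finite, the number of earlier uses of $e_{n+1}$ tends to infinity, and therefore
$$L_n(e_{n+1})\to0.\tag{5}$$

Finally, $W_n$ is a nonnegative supermartingale, again because the factors have mean at most one. By the conditional Markov inequality, $P(W_n>n^3W_t)\le n^{-3}$ for $t<n$. These bounds have a finite sum over all pairs $t<n$. By the Borel-Cantelli lemma, almost surely for all large $n$,
$$W_n\le n^3W_t\qquad\text{for all }t<n.\tag{6}$$

**Proof of Theorem 3.1.** (i) For each $r\in R$ with $\kappa_r<\infty$, (2) gives
$$-\log W_n\le-\log w_n(r)=\kappa_rN_r(n)+o(n).$$
Divide by $\kappa_r$ and sum over these $r$. The blocks are disjoint, so $-v^{-1}\log W_n\le n+o(n)$. If there is no such $r$, then $v=\infty$ and there is nothing to prove.

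(ii) By (i) and Theorem 2.1, the rate is $v$ exactly when
$$\liminf_n\sum_e\frac{n_e}{n}K_{e,j}\ge v\qquad\text{for all }j\ne s.$$
The stated proportions suffice. Indeed, either $j$ lies above a cover $c$, so that $D(j)\supseteq D(c)$, or $j\not\ge s$, so that $s\in D(j)$.

Conversely, taking $j=r\in R$ gives $\liminf N_r(n)/n\ge v/\kappa_r$. These lower bounds sum to one, so they are limits. If $\hat0<e<s$, then $D(e)\subseteq D(\hat0)\setminus\{e\}$, and taking $j=e$ forces $n_e/n\to0$. ∎

**Proof of Theorem 4.1.** Let $q_n$ be the posterior mass of the states that $e_{n+1}$ separates from $s$. It equals either $m_n(e_{n+1})$ or $1-m_n(e_{n+1})$.

Any $j\ne s$ is separated from $s$ by some experiment $e$: take $e=j$ if $j\not\le s$, and $e=s$ otherwise. Both $m_n(e)$ and $1-m_n(e)$ are then at least $\pi_n(j)\pi_n(s)$. By (U1) and the choice of $e_{n+1}$,
$$k'q_n\ge U(m_n(e_{n+1}))\ge U(m_n(e))\ge k\,\pi_n(j)\pi_n(s).$$
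Summing over $j\ne s$ gives $W_n\lesssim q_n$. Let $j_n$ be a most probable state among those that $e_{n+1}$ separates from $s$. Then
$$e_{n+1}\in D(j_n)\qquad\text{and}\qquad W_n\lesssim w_n(j_n).\tag{7}$$
By (3) and (5), $W_n\lesssim L_n(e_{n+1})\to0$. ∎

**Proof of Theorem 4.2.** By Theorem 3.1(i), only the lower bound on the rate is needed. If $W_n$ ever vanishes it stays zero and that bound is trivial, so consider a path on which all $W_n>0$. Put $a_{\hat0}=a$ and $a_c=b$ for $c\in C_s$. We claim that for every large $n$ there is an $r\in R$ with
$$e_{n+1}\in D(r)\qquad\text{and}\qquad W_n\lesssim\exp(-a_rN_r(n)).\tag{8}$$

*Step 1: replacing $j_n$ by a cover of $s$ or a state below $s$.* If $j_n>s$, let $r_n$ be a cover of $s$ with $r_n\le j_n$. Otherwise let $r_n=j_n\wedge s<s$, for which $D(r_n)=\{e:e\le s,\ e\not\le j_n\}$. In both cases $D(r_n)\subseteq D(j_n)$, so (7) and (3) give
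$$W_n\lesssim w_n(r_n)\prod_{e\in D(j_n)\setminus D(r_n)}L_n(e).$$
The factors are bounded, so $W_n\lesssim w_n(r_n)$. At a stage with $e_{n+1}\notin D(r_n)$, one of the factors is $L_n(e_{n+1})$, and $w_n(r_n)\le W_n$ yields $1\lesssim L_n(e_{n+1})$. By (5) there are only finitely many such stages. Thus, for large $n$, using (3) once more,
$$e_{n+1}\in D(r_n)\qquad\text{and}\qquad W_n\lesssim w_n(r_n)\lesssim\prod_{e\in D(r_n)}L_n(e).\tag{9}$$

*Step 2: proof of (8).* If $r_n$ is a cover, (8) holds with $r=r_n$, by (9) and (4).

If $r_n<s$, take $r=\hat0$, noting that $D(r_n)\subseteq D(\hat0)$. By Theorem 4.1 there is a $t_0$ such that $\pi_t(s)\ge1-\delta$ for all $t\ge t_0$. By (9), $r_n$ has positive posterior probability at stage $n$, and hence at all earlier stages. So for $t_0\le t<n$ and any experiment $e\le r_n$,
$$m_t(e)\ge m_t(s)+\pi_t(r_n)>m_t(s)\ge1-\delta.$$
By (U2), experiment $s$ is strictly preferred to $e$, so $e_{t+1}\ne e$. The experiments $e\le r_n$ are exactly those in $D(\hat0)\setminus D(r_n)$. Therefore $\sum_{e\in D(r_n)}n_e\ge N_{\hat0}(n)-t_0$, and (8) again follows from (9) and (4).

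*Step 3: counting.* Suppose (8) holds from stage $n_0$ on, and define $u$ by $1/u=\sum_{r\in R}1/a_r$. For $n>n_0$, each of $e_{n_0+1},\dots,e_n$ lies in exactly one block. The fractions $u/a_r$ sum to one, so some block $D(r)$ contains at least $(n-n_0)u/a_r$ of them. Let $e_{t+1}$ be the last of these. Then $N_r(t)\ge(n-n_0)u/a_r-1$. Applying (6), and then (8) at stage $t$, we get for large $n$
$$1-\pi_n(s)\le W_n\le n^3W_t\lesssim n^3\exp(-un).$$
The rate is thus at least $u$ almost surely. Letting $a\uparrow A$ and $b\uparrow B$ along sequences gives $u\uparrow v$, by (1). ∎

## References.

Burnashev, M. V. and Zigangirov, K. Sh. (1974) An Interval Estimation Problem for Controlled Observations. *Problems of Information Transmission*, **10**, pp. 223-231.

Chernoff, H. (1959) Sequential Design of Experiments. *Annals of Mathematical Statistics*, **30**, pp. 755-770.

Cohen, K. and Zhao, Q. (2015) Active Hypothesis Testing for Anomaly Detection. *IEEE Transactions on Information Theory*, **61**, pp. 1432-1450.

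Dorfman, R. (1943) The Detection of Defective Members of Large Populations. *Annals of Mathematical Statistics*, **14**, pp. 436-440.

Ferguson, T. S. and Tatsuoka, C. (2004) An Optimal Strategy for Sequential Classification on Partially Ordered Sets. *Statistics and Probability Letters*, **68**, pp. 161-168.

Naghshvar, M. and Javidi, T. (2013) Active Sequential Hypothesis Testing. *Annals of Statistics*, **41**, pp. 2703-2738.

Nowak, R. D. (2011) The Geometry of Generalized Binary Search. *IEEE Transactions on Information Theory*, **57**, pp. 7893-7906.

Russo, D. (2020) Simple Bayesian Algorithms for Best-Arm Identification. *Operations Research*, **68**, pp. 1625-1647.

Tatsuoka, C. (2014) Sequential Classification on Lattices with Experiment-Specific Response Distributions. *Sequential Analysis*, **33**, pp. 400-420.

Tatsuoka, C., Chen, W. and Lu, X. (2023) Bayesian Group Testing with Dilution Effects. *Biostatistics*, **24**, pp. 885-900.

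Tatsuoka, C. and Ferguson, T. (2003) Sequential Classification on Partially Ordered Sets. *Journal of the Royal Statistical Society, Series B*, **65**, pp. 143-157. Theorem numbers refer to the authors' manuscript, www.math.ucla.edu/~tom/papers/SeqClass.pdf.
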